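# The Price of Low Rank in Approximate Value Equivalence

Claude

*Autonomous unpublished manuscript*

## Abstract

Value equivalence is meant to let an agent get by with a small model. A model that is value equivalent on $D$ functions predicts the value of every policy to within $2\gamma\beta/(1-\gamma)$, where $\beta$ is the largest distance from a value function to the affine span of those functions. This guarantee, however, does not mention the size of the model. We ask how much of it survives when the model's transition matrices must have rank at most $R$. We show that the worst-case error of the best such model is larger by a factor of $\sqrt{1+D/\log R}$, up to the square root of a logarithm, once $R$ exceeds a polynomial in $D$ and the horizon. Polynomial rank therefore costs a factor of about $\sqrt D$ however large the environment is, and reducing this factor to a constant takes exponential rank. If the horizon or the number of actions is bounded, rank nearly linear in $D$ already achieves $O(\sqrt D)$. The upper bounds come from a structural fact: a few functions can approximately span the value functions of all policies only if the choice of action matters in few states.

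## 1 Introduction

A model-based reinforcement learning agent evaluates policies in an internal model of its environment. When the environment is large, the model has to be simpler than what it represents. The value equivalence (VE) principle [Grimm et al., 2020, 2021] proposes that the model should reproduce the environment's Bellman updates on a chosen set of functions and may ignore everything else.

Grimm et al. [2022] made this principle quantitative. They bounded a model's error on the values of all policies in terms of its error on the chosen functions and a number $\beta$, which measures how well those functions cover the environment's value functions. They also observed experimentally that models of limited rank can do better when fitted to fewer functions. Rank does not appear in their bounds. It is thus left open whether a good set of $D$ functions implies that *any* small model is accurate.

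This is not a matter of linear algebra alone. Projecting a transition matrix onto the span of $D$ functions gives a matrix of rank at most $D$, but that matrix usually has negative entries. Aggregating states with similar features gives a valid model, but it calls for a net in a $D$-dimensional space, which has exponential size.

We call the factor by which a rank limit $R$ inflates the guarantee the *price of rank $R$* (Definition 1). With $\rho=D/\log R$, we show that the price lies between constant multiples of
$$\sqrt{1+\rho}\qquad\text{and}\qquad\sqrt{1+\rho\log(2+\rho)}$$
for all $R$ above a polynomial in $D$ and the horizon (Theorem 1). The upper bound rests on a count of the states at which actions matter (Propositions 2 and 3). The lower bound holds for every model of rank $R$, however it was obtained (Proposition 5). Finally, we give a greedy construction whose rank is nearly linear in $D$ (Theorem 2).

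## 2 Background

An environment is a Markov decision process $\langle\mathcal S,\mathcal A,r,p,\gamma\rangle$ with finite $\mathcal S$ and $\mathcal A$ and with $\gamma\in(0,1)$. Its horizon is $H=1/(1-\gamma)$. We assume throughout that $\mathcal S$ contains a terminal state $\bot$, which is absorbing and gives zero reward. Adding an unreachable terminal state changes no values, so this amounts to allowing models to terminate.

We write $\Pi$ for the set of all stationary stochastic policies, $P_\pi$ for the transition matrix of $\pi$, and $\mathcal T_\pi v=r_\pi+\gamma P_\pi v$ for its Bellman operator. The symbols $P_a$ and $\mathcal T_a$ refer to the policy that always takes action $a$. The value function $v_\pi$ is the fixed point of $\mathcal T_\pi$, and $\mathbb V_\Pi=\{v_\pi:\pi\in\Pi\}$ is the value polytope [Dadashi et al., 2019]. The advantage of an action is
$$\delta_\pi(s,a)=\mathcal T_av_\pi(s)-v_\pi(s).$$
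The norm $\|\cdot\|$ is the $\ell_\infty$-norm, and $C,C_1,C_2$ are positive absolute constants.

A model $\tilde m=(\tilde r,\tilde p)$ has the same states, actions and discount as the environment. Its operators and values carry tildes. It has *rank at most $R$* if each matrix $\tilde P_a$ does. The classes of Grimm et al. [2022] that we need are
$$\begin{aligned}
\mathcal M^1(\Pi,\mathcal V;\epsilon)&=\{\tilde m:\|\tilde{\mathcal T}_\pi v-\mathcal T_\pi v\|\le\epsilon\ \ \forall\pi\in\Pi,\ v\in\mathcal V\},\\
\mathcal M^\infty(\Pi;\epsilon)&=\{\tilde m:\|\tilde v_\pi-v_\pi\|\le\epsilon\ \ \forall\pi\in\Pi\}.
\end{aligned}$$
The second is the approximate proper value equivalence class. An optimal policy of any of its models loses at most $2\epsilon$ in the environment.

For a finite nonempty set $\mathcal V$ of functions on $\mathcal S$, with affine span $\operatorname{aff}\mathcal V$, let
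$$\beta(\mathcal V)=\max_{\pi\in\Pi}\ \min_{x\in\operatorname{aff}\mathcal V}\|x-v_\pi\|.$$
This is $\beta(\infty\text{-vspan}(\mathcal V)\,\|\,\mathbb V_\Pi)$ in the notation of Grimm et al. [2022], whose Theorem 1 gives
$$\mathcal M^1(\Pi,\mathcal V;0)\subseteq\mathcal M^\infty\big(\Pi;\,2\gamma H\beta(\mathcal V)\big).\tag{1}$$

## 3 The price of limited rank

The class on the left of Eq. 1 always contains the environment, but it need not contain anything simpler. We compare Eq. 1 with the best that a model of given rank can do.

**Definition 1. (Price of Rank)** *Let $\epsilon_R$ be the infimum of the tolerances $\epsilon$ for which $\mathcal M^\infty(\Pi;\epsilon)$ contains a model of rank at most $R$. The price $\kappa_\gamma(D,R)\in[0,\infty]$ is the infimum of the numbers $\kappa\ge0$ such that*
$$\epsilon_R\le\kappa\cdot\gamma H\beta(\mathcal V)$$
*for every environment with discount $\gamma$ and every set $\mathcal V$ of at most $D$ functions.*

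The environments in this definition can be arbitrarily large, so it is not clear that the price is ever finite. For small $R$ it is not.

**Remark 1.** *If $R<D-1$ then $\kappa_\gamma(D,R)=\infty$.*

Proofs not given in the main text are in Appendix A.1. From now on $\mathcal V$ has at most $D$ elements and $\beta=\beta(\mathcal V)$.

## 4 Bounding the price

We first show that a small $\beta$ leaves few states at which actions matter, and then build a model that visits only those states. We then give an environment in which no model can do much better.

### 4.1 Advantages under one policy

Fix a policy $\pi$. For $B\subseteq\mathcal S$, let $\tau_B\ge0$ be the first time the trajectory is in $B$, and let
$$h_B(s)=\mathbb E_\pi[\gamma^{\tau_B}\mid S_0=s],$$
with $\gamma^\infty=0$. Large advantages force scaled copies of these functions into the value polytope.

**Proposition 1.** *Let $g>0$ and $\sigma\in\{-1,1\}$. If every $s\in B$ has an action $a$ with $\sigma\delta_\pi(s,a)\ge g$, then $v_\pi+\sigma gh_B\in\mathbb V_\Pi$.*

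The proposition applies to every subset of $B$ as well. If $B$ is large, it contains many states that rarely lead to one another, and their values can be moved almost independently. A low-dimensional space cannot follow all of these movements.

**Proposition 2.** *For each policy $\pi$, at most $16H(D-1)$ states $s$ satisfy $\max_a|\delta_\pi(s,a)|>4\beta$.*

The factor $H$ is needed. Take $D-1$ disjoint cycles of length $n<H/4$. At each state the agent can move on for reward $0$ or terminate for reward $1$. Every value function satisfies $1\ge v(s)\ge\gamma v(s+1)\ge0$, so it varies by at most $1-\gamma^n\le n/H$ on each cycle. The zero function and the indicators of the cycles thus give $\beta<1/4$. Yet under the policy that never terminates, all $n(D-1)$ states have an action with advantage $1$.

### 4.2 Advantages under all policies

The exceptional states in Proposition 2 depend on the policy, whereas one model has to serve all policies. Adapting a term of Weisz et al. [2023], we define
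$$\operatorname{range}(s)=\max_{\pi,a}|\delta_\pi(s,a)|.$$
Advantages are affine in the value function, so they can be controlled through a few representative policies. Using more representatives gives better control but more exceptional states. An integer $q\ge1$ sets this trade-off, and we write $N_q=\binom{D+q-1}{q}$.

**Proposition 3.** *For every $q\ge1$, at most $32HDN_q-1$ states satisfy*
$$\operatorname{range}(s)>8(2N_q)^{1/(2q)}\beta.$$
*In particular, fewer than $32HD^2$ states have range above $12\sqrt D\,\beta$.*

Neither $|\mathcal S|$ nor $|\mathcal A|$ appears here. The result also shows how demanding the hypothesis behind Eq. 1 is. If $32HD^2$ states have range at least $g$, then every set of $D$ functions has $\beta\ge g/(12\sqrt D)$.

### 4.3 Models that skip states

Let $\pi_0$ be the uniformly random policy. For $U\subseteq\mathcal S$, let $\Pi_U$ be the set of policies that agree with $\pi_0$ outside $U$. Let $\pi_U$ be the member of $\Pi_U$ that agrees with $\pi$ on $U$. Define
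$$g(U)=\max\{|\delta_\pi(s,a)|:\pi\in\Pi_U,\ s\notin U,\ a\in\mathcal A\},$$
with $g(\mathcal S)=0$. This is at most the largest range outside $U$.

Suppose the agent takes action $a$ in state $s$ and then follows $\pi_0$ until the first time $\tau\ge1$ at which it is in $U$. The *skipping model* $\tilde m_U$ treats this excursion as one step:
$$\tilde r(s,a)=\mathbb E\sum_{t<\tau}\gamma^tr(S_t,A_t),\qquad \tilde p(u|s,a)=\mathbb E\big[\gamma^{\tau-1}\mathbf 1\{\tau<\infty,\ S_\tau=u\}\big]\quad(u\in U).$$
All remaining probability goes to $\bot$. Every transition lands in $U\cup\{\bot\}$, so the rank is at most $|U|+1$, even when the matrices of all actions are stacked.

**Proposition 4.** *For every $U\subseteq\mathcal S$ and $\pi\in\Pi$ we have $\|v_\pi-v_{\pi_U}\|\le Hg(U)$. Moreover,*
$$\tilde m_U\in\mathcal M^\infty\big(\Pi;\gamma Hg(U)\big).$$

### 4.4 A limit on all low-rank models

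Skipping models are very special. A general low-rank model can spread its transitions over all states and use arbitrary rewards. In the worst case this freedom gains little.

**Proposition 5.** *Let $b\ge2$ and $L,m\ge1$ be integers, and let $n=b^L$. For every $\gamma$ there are an environment with $b$ actions and rewards in $[-1,1]$, and a set $\mathcal V$ of at most $3m+2$ functions, such that*
$$\beta(\mathcal V)\le\min\Big\{1,\ C\sqrt{L\log n/m}\Big\},$$
*while*
$$\epsilon_R\ge\frac{\gamma^{L+1}H}{L+2}\qquad\text{whenever }bR(bR+1)<n.$$

This environment has $n$ states, each of which can be made decisive by a suitable choice of actions at $2m$ other states. No policy makes many of them decisive at once, which keeps $\beta$ small. A low-rank model sees the actions at the $n$ states only through fewer than $n$ linear statistics. It therefore confuses two policies that disagree at one of them, and the agent can return to that state every $L+2$ steps.

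## 5 Bounds on the best model of a given rank

We now combine these results.

**Theorem 1.** *Let $R\ge2$ and $\rho=D/\log R$.*

1. *If $R\ge(32HD)^2$, then $\kappa_\gamma(D,R)\le C_1\sqrt{1+\rho\log(2+\rho)}$.*
2. *If $\gamma\ge1/2$ and $D\ge5$, then $\kappa_\gamma(D,R)\ge C_2\sqrt{1+\rho}$.*

*Proof.* For the upper bound, let $U$ consist of the $R-1$ states of largest range, or of all states if there are fewer. Let $q$ be the largest integer in $\{1,\dots,D\}$ with $N_q\le\sqrt R$. It exists because $N_1=D$. Then $32HDN_q\le R$, so Propositions 3 and 4 give
$$\kappa_\gamma(D,R)\le8(2N_q)^{1/(2q)}\le8\sqrt{2e(1+D/q)},$$
where we used $N_q\le(e(1+D/q))^q$.

If $q=D$, this is a constant. Otherwise let $u=D/(q+1)\ge1$. Since $N_{q+1}>\sqrt R$, we have $\frac12\log R<(q+1)\log(e(1+u))$, that is,
$$u<2\rho\log(e(1+u)).$$
The logarithm is at most $2\sqrt u$, so $u<16\rho^2$. Substituting this back gives $D/q\le2u\le4\rho\log(e(1+16\rho^2))$, which proves the first claim.

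For the lower bound, apply Proposition 5 with $L=3$, $b=4R^2$ and $m=\lfloor(D-2)/3\rfloor\ge D/7$. Then $bR(bR+1)\le2b^2R^2<n$ and $\log n\le12\log R$. Hence $\beta\le\min\{1,C/\sqrt\rho\}$ for an absolute constant $C$, while $\epsilon_R\ge\gamma H/40$. The second claim follows. $\square$

The model in the upper bound does not depend on $\mathcal V$. It meets the bound for all function sets of the permitted size at once.

Taking $q=1$ in Proposition 3 gives price at most $12\sqrt D$ at rank $32HD^2$. The rank can be reduced much further by choosing states adaptively. Start from $U_0=\emptyset$, and obtain $U_i$ from $U_{i-1}$ by adding a state that attains the maximum in $g(U_{i-1})$.

**Theorem 2.** *Let $\lambda=\min\{|\mathcal A|,H\}$. There is an $n\le D\log_2(15\lambda H\sqrt D)$ such that the model $\tilde m_{U_n}$, which has rank at most $n+1$, belongs to*
$$\mathcal M^\infty\big(\Pi;\ 10\lambda\sqrt D\cdot\gamma H\beta\big).$$

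By Remark 1, this rank is optimal up to the logarithm. The factor $\sqrt D$ is nearly optimal even with two actions. Indeed, Proposition 5 with $b=2$ and $L=\lceil\log_2(8R^2)\rceil$ forces a factor of order $\sqrt D/\log^2R$ whenever $H\ge L$.

## 6 How many functions can a model afford?

Without a limit on capacity, adding functions to $\mathcal V$ can only improve Eq. 1. Theorem 1 shows how this changes at a fixed rank $R$.

The first $\log R$ or so functions are free, because the price stays bounded by a constant. Beyond that point, and throughout the range of Theorem 1, the best guarantee that follows from $D$ and $\beta$ is
$$\frac{\gamma\beta}{1-\gamma}\sqrt{\frac D{\log R}},$$
up to a constant and the factor $\sqrt{\log(2+\rho)}$. Multiplying the number of functions by $K$ thus improves the guarantee only if it divides $\beta$ by roughly $\sqrt K$. Once $D>R+1$, no multiple of $\beta$ can be guaranteed.

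This gives a worst-case form of the tension that Grimm et al. [2022] observed. It is not an analysis of their experiment, which uses random functions and a particular training procedure. Our lower bounds also concern the tolerance $\epsilon_R$, from which their planning guarantees are derived, and not the planning loss itself. A model that only had to produce one optimal policy could store that policy in its rewards.

## 7 Related work

Our question arises from setting the bounds of Grimm et al. [2022] beside their capacity experiment. Rank limits also appear in the experiments of Grimm et al. [2020, 2021]. Arumugam and Van Roy [2022] measure the capacity of VE models by information, and Alver and Precup [2023] by the number of state variables retained. Zhang and Gurvich [2020] build low-rank chains by matching moments, with errors governed by the smoothness of the value function. To our knowledge, no earlier result obtains a valid model of polynomial rank from approximate coverage of the value polytope, or bounds from below the accuracy lost in doing so.

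The closest work technically is that of Weisz et al. [2023]. They assume that the *action* values of all policies are approximately linear in a finite-horizon problem, and show that skipping states of low range yields an approximately linear MDP. We take from them the ideas of skipping such states and of controlling the range through a small set of policies. They also mix actions to realize prescribed changes in value, as Proposition 1 does. Their assumption allows arbitrarily many states of high range, and it yields approximate linearity rather than a low-rank stochastic model. The new ingredients here are the count of those states under coverage of *state* values, in the presence of cycles, and the nearly matching lower bound on rank.

Du et al. [2020] and Lattimore et al. [2020] found a similar trade-off in the number of queries needed with misspecified linear features: polynomially many suffice if one accepts a factor $\sqrt D$, and exponentially many are needed to avoid it. Their obstacle is the search for an unknown reward. Ours remains when the environment is fully known.

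Several tools are borrowed. The skipping model is an option model in the sense of Sutton et al. [1999]. The one-state case of Proposition 1 follows from the line theorem of Dadashi et al. [2019]. Lemma 1 below is a version of a result of Barvinok [2014]. The determinant argument for Theorem 2 is modeled on the elimination argument of Jiang et al. [2017] and on the analysis of greedy bases by DeVore et al. [2013].

## 8 Conclusion and future work

We determined, up to the square root of a logarithm, how much a rank limit inflates the value equivalence guarantee. Small models exist because a nearly low-dimensional value polytope forces an environment to have few consequential decisions.

Two gaps remain. One is the factor $\sqrt{\log(2+\rho)}$ in Theorem 1. The other is whether nearly linear rank achieves price $O(\sqrt D)$ when the horizon and the number of actions are both large. Our constructions also assume a known environment and maximize over policies, and we have not shown how to learn or compute them efficiently.

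## A Appendix

### A.1 Proofs

**Proof of Remark 1.** For $i=1,\dots,D-1$, let a state $t_i$ lead to a state $s_i$ with zero reward. At $s_i$, two actions give rewards $1$ and $-1$ and terminate. The value functions are $v(s_i)=z_i$, $v(t_i)=\gamma z_i$ for $z\in[-1,1]^{D-1}$, so $D$ functions achieve $\beta=0$.

Consider the policies that take the first action at every $t_i$. In a model of rank $R<D-1$, their value vectors $(\tilde v_\pi(t_i))_i$ lie in an affine space of dimension at most $R$. Some linear functional $\mu$ with $\|\mu\|_1=1$ is constant on that space. On the true values, $\mu$ takes both the values $\gamma$ and $-\gamma$. Hence $\epsilon_R\ge\gamma$. $\square$

**Proof of Proposition 1.** Let $v=v_\pi+\sigma gh_B$. Outside $B$ we have $h_B=\gamma P_\pi h_B$, so $\mathcal T_\pi v=v$ there. At $s\in B$ we have $h_B(s)=1$, and the given action $a$ satisfies
$$\begin{aligned}
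\sigma(\mathcal T_\pi v-v)(s)&=g\big(\gamma P_\pi h_B(s)-1\big)\le0,\\
\sigma(\mathcal T_av-v)(s)&=\sigma\delta_\pi(s,a)+g\big(\gamma P_ah_B(s)-1\big)\ge0.
\end{aligned}$$
Some mixture of $\pi(\cdot|s)$ and $a$ therefore makes the Bellman residual of $v$ vanish at $s$. Using these mixtures on $B$ and $\pi$ elsewhere gives a policy whose Bellman operator fixes $v$. $\square$

**Proof of Proposition 2.** Fix $\sigma\in\{-1,1\}$, and let $W$ be the set of states with $\max_a\sigma\delta_\pi(s,a)>4\beta$. It suffices to show that $|W|\le8H(D-1)$. Suppose not, and let
$$g=\min_{s\in W}\max_a\sigma\delta_\pi(s,a)>4\beta.$$

Distinct states are first visited at distinct times, so $\sum_uh_{\{u\}}(s)\le H$ for every $s$. Form $Z\subseteq W$ by keeping each state independently with probability $1/(4H)$. Call $s\in Z$ *isolated* if $\sum_{u\in Z\setminus\{s\}}h_{\{u\}}(s)\le1/2$. Given $s\in Z$, this sum has mean at most $1/4$, so $s$ is isolated with probability at least $1/2$. The expected number of isolated states is at least $|W|/(8H)>D-1$. Since $h_B\le\sum_{u\in B}h_{\{u\}}$, there is a set $W'\subseteq W$ of $D$ states such that
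$$h_B(s)\le1/2\qquad\text{for all }s\in W'\text{ and }B\subseteq W'\setminus\{s\}.\tag{2}$$

The space $\operatorname{aff}\mathcal V$ has dimension at most $D-1$. So there is a vector $\mu$ supported on $W'$, with $\|\mu\|_1=1$, such that $\mu^\top x$ is constant on $\operatorname{aff}\mathcal V$. It follows that $|\mu^\top(v-v')|\le2\beta$ for all $v,v'\in\mathbb V_\Pi$.

Let $B_+$ and $B_-$ be the sets on which $\mu$ is positive and negative. By Proposition 1, both functions $v_\pi+\sigma gh_{B_\pm}$ are in $\mathbb V_\Pi$. By Eq. 2, the function $h_{B_+}-h_{B_-}$ is at least $1/2$ on $B_+$ and at most $-1/2$ on $B_-$. Thus
$$2\beta\ge g\,\mu^\top(h_{B_+}-h_{B_-})\ge g/2,$$
which contradicts $g>4\beta$. $\square$

**Lemma 1.** *Let $X\subseteq\mathbb R^D\setminus\{0\}$ be compact and nonempty, and let $q\ge1$. There are points $x_1,\dots,x_M\in X$ with $M<2N_q$ such that every linear functional $\ell$ satisfies*
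$$\max_{x\in X}|\ell(x)|\le(2N_q)^{1/(2q)}\max_j|\ell(x_j)|.$$

*Proof.* Work in the span of the vectors $\phi(x)=x^{\otimes q}$, $x\in X$, which has some dimension $d\le N_q$. Let $M=2d-1$. Choose $x_1,\dots,x_M\in X$, with repetition allowed, to maximize the determinant of $\Sigma=\sum_j\phi_j\phi_j^\top$, where $\phi_j=\phi(x_j)$. The maximum is positive.

For $x\in X$, put $\phi_{2d}=\phi(x)$ and $\Sigma'=\Sigma+\phi_{2d}\phi_{2d}^\top$. By maximality and the matrix determinant lemma,
$$2d\det\Sigma\ \ge\ \sum_{j=1}^{2d}\det(\Sigma'-\phi_j\phi_j^\top)=\det\Sigma'\sum_{j=1}^{2d}\big(1-\phi_j^\top\Sigma'^{-1}\phi_j\big)=d\det\Sigma'.$$
Since $\det\Sigma'=(1+\phi(x)^\top\Sigma^{-1}\phi(x))\det\Sigma$, we get $\phi(x)^\top\Sigma^{-1}\phi(x)\le1$. Write $\ell(x)^q=\theta^\top\phi(x)$. The Cauchy–Schwarz inequality gives $\ell(x)^{2q}\le\theta^\top\Sigma\theta=\sum_j\ell(x_j)^{2q}$. $\square$

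**Proof of Proposition 3.** Let $X$ be the compact set of points of $\operatorname{aff}\mathcal V$ within distance $\beta$ of $\mathbb V_\Pi$. Embed $\operatorname{aff}\mathcal V$ affinely in $\{1\}\times\mathbb R^{D-1}$, so that affine functions on it extend to linear functionals. Take $x_1,\dots,x_M$ from Lemma 1, and take policies $\pi_j$ with $\|x_j-v_{\pi_j}\|\le\beta$.

Discard the states that are exceptional in Proposition 2 for some $\pi_j$. There are at most $32H(D-1)N_q\le32HDN_q-1$ of them.

For a remaining state $s$ and any action $a$, the function $\ell(x)=\mathcal T_ax(s)-x(s)$ is affine and $2$-Lipschitz. Hence $|\ell(x_j)|\le4\beta+2\beta$ for all $j$. Every $v_\pi$ is within $\beta$ of $X$, so
$$|\delta_\pi(s,a)|=|\ell(v_\pi)|\le6(2N_q)^{1/(2q)}\beta+2\beta\le8(2N_q)^{1/(2q)}\beta.$$
The last claim of the proposition is the case $q=1$. $\square$

**Proof of Proposition 4.** Let $v=v_{\pi_U}$ and $w=\mathcal T_\pi v$. The difference $w-v$ vanishes on $U\cup\{\bot\}$ and is at most $g(U)$ in absolute value elsewhere. Since $v_\pi-v=(I-\gamma P_\pi)^{-1}(w-v)$, we obtain $\|v_\pi-v\|\le Hg(U)$.

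The policy $\pi_U$ follows $\pi_0$ outside $U$, and $v(\bot)=0$. The Markov property at time $\tau$ therefore gives, for all $s$ and $a$,
$$\mathcal T_av(s)=\tilde r(s,a)+\mathbb E[\gamma^\tau v(S_\tau)]=\tilde{\mathcal T}_av(s).$$
The model only moves to $U\cup\{\bot\}$, where $w=v$. Hence $\tilde{\mathcal T}_\pi w=\tilde{\mathcal T}_\pi v=\mathcal T_\pi v=w$, which means that $\tilde v_\pi=w$. Finally,
$$\|\tilde v_\pi-v_\pi\|=\|\mathcal T_\pi v-\mathcal T_\pi v_\pi\|\le\gamma Hg(U).\qquad\square$$

**Proof of Proposition 5.** We use the following theorem of Kashin [1977] and Garnaev and Gluskin [1984]. For all $m,N\ge1$ there is a subspace $E\subseteq\mathbb R^N$ of dimension at most $m$ such that
$$\min_{f\in E}\|y-f\|\le C\sqrt{\log(1+N)/m}\ \|y\|_2\qquad\text{for all }y\in\mathbb R^N.\tag{3}$$

*Step 1: sign vectors.* Let $\alpha=\sqrt{2\log(2n)}$ and $\eta=\alpha/\sqrt m$. We claim that there are $w_1,\dots,w_n\in\{-1,1\}^m$ with
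$$\sum_{s=1}^n\big(|w_s^\top z|/m-\eta\big)_+^2\le8\qquad\text{for all }z\in[-1,1]^m.\tag{4}$$
The left side is convex in $z$, so it suffices to treat $z\in\{-1,1\}^m$. Draw the $w_s$ independently and uniformly, and let $Y_s=(|w_s^\top z|/\sqrt m-\alpha)_+$. Hoeffding's inequality gives $\Pr(Y_s>t)\le e^{-t^2/2}/n$ for $t\ge0$, so
$$\mathbb Ee^{Y_s^2/4}\le1+\frac1n\int_0^\infty\frac t2e^{-t^2/4}\,dt=1+\frac1n.$$
By Markov's inequality, $\Pr(\sum_sY_s^2>8m)\le e^{1-2m}$. Since $2^me^{1-2m}<1$, a union bound proves the claim.

*Step 2: the environment.* Give the actions $1,\dots,b$ the signs $\chi(1)=1$ and $\chi(a)=-1$ for $a>1$. The states are an unreachable terminal state, the nodes of a complete $b$-ary tree of depth $L$, and $2m$ *reward states* $(i,\sigma)\in\{1,\dots,m\}\times\{-1,1\}$. The tree has root $o$ and leaves $1,\dots,n$.

- At an internal node, action $a$ leads to the $a$th child.
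- At leaf $s$, action $a$ leads to $(i,\chi(a)w_{s,i})$, with $i$ uniformly random.
- At a reward state, action $a$ gives reward $\chi(a)$ and leads to $o$.

All other rewards are zero.

*Step 3: the bound on $\beta$.* Fix a policy with value function $v$. Let $\bar v$ be the mean of $v$ over the reward states, and let $z_i=(v(i,1)-v(i,-1))/2$. All reward states have the same successor, so $|z_i|\le1$. Let $x_s\in[-1,1]$ be the expected sign of the action at leaf $s$. At a node $s$ of depth $j$,
$$v(s)=\gamma^{L-j+1}\big(\bar v+y(s)\big).$$
Here $y(s)=x_sw_s^\top z/m$ at a leaf. At an internal node, $y$ is a convex combination of its values at the children. In particular $\|y\|\le1$.

The excess $(|y|-\eta)_+$ at an internal node is at most the largest excess among its children. By Eq. 4, the squared excesses therefore sum to at most $8$ on every level. So $y=y'+y''$ with $\|y'\|\le\eta$ and $\|y''\|_2^2\le8(L+1)$. The tree has at most $2n$ nodes. By Eq. 3, $y$ is within $\min\{1,C\sqrt{L\log n/m}\}$ of a fixed subspace $E$ of dimension at most $m$, for a suitable $C$.

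Let $F$ consist of the functions that vanish at $\bot$, are arbitrary on the reward states, and have the form $\gamma^{L-j+1}(c+f(s))$ on the tree, with $c\in\mathbb R$ and $f\in E$. Then $\dim F\le3m+1$. An affine basis $\mathcal V$ of $F$ has at most $3m+2$ elements and satisfies the stated bound.

*Step 4: the bound on $\epsilon_R$.* Take any model of rank at most $R$. Its transition rows span a space of dimension $d\le bR$. So we can write $\tilde p(\cdot|s,a)=\phi(s,a)^\top\Psi$, with $\phi(s,a)\in\mathbb R^d$ and a matrix $\Psi$ whose columns are $\psi_s\in\mathbb R^d$. Consider the following equations in $x\in\mathbb R^n$, with sums over the leaves:
$$\sum_sx_s\psi_s\big(\tilde r(s,1)-\tilde r(s,2)\big)=0,\qquad\sum_sx_s\psi_s\big(\phi(s,1)-\phi(s,2)\big)^\top=0.\tag{5}$$
These are $d+d^2<n$ homogeneous linear equations. They have a solution with $\|x\|=x_{s^*}=1$ for some leaf $s^*$.

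Define policies $\pi^+$ and $\pi^-$ that differ only at the leaves. Both go from $o$ to $s^*$, and both take an action of sign $\sigma w_{s^*,i}$ at $(i,\sigma)$. At leaf $s$, the policy $\pi^\pm$ takes action $1$ with probability $(1\pm x_s)/2$ and action $2$ otherwise. Starting from $o$, each round of $L+2$ steps ends with reward $\pm1$, so
$$v_{\pi^\pm}(o)=\pm\frac{\gamma^{L+1}}{1-\gamma^{L+2}}.$$

Let $\theta=\Psi\tilde v_{\pi^+}$ and $v'=\tilde{\mathcal T}_{\pi^-}\tilde v_{\pi^+}$. The difference $\tilde v_{\pi^+}-v'$ vanishes off the leaves. At leaf $s$ it equals
$$x_s\big[\tilde r(s,1)-\tilde r(s,2)+\gamma(\phi(s,1)-\phi(s,2))^\top\theta\big].$$
By Eq. 5, $\Psi v'=\theta$. The model's Bellman operators depend on their argument only through its image under $\Psi$, so $\tilde{\mathcal T}_{\pi^-}v'=v'$. Thus $v'=\tilde v_{\pi^-}$, and the model gives both policies the same value at $o$. One of its two errors is at least
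$$\frac{\gamma^{L+1}}{1-\gamma^{L+2}}\ge\frac{\gamma^{L+1}H}{L+2}.\qquad\square$$

**Proof of Theorem 2.** Let $n$ be the first index with $g(U_n)\le10\lambda\sqrt D\beta$. It exists because $g(\mathcal S)=0$. By Proposition 4 it suffices to bound $n$, and we may assume $n\ge1$. For $i\le n$, let $s_i$ be the $i$th state added, and let $g_i=g(U_{i-1})>10\lambda\sqrt D\beta$.

Define $G(v)=v-\mathcal T_{\pi_0}v$. This map is affine and $2$-Lipschitz. If $\pi\in\Pi_U$, then $G(v_\pi)$ vanishes outside $U$.

*Step 1: a triangular system.* Choose $\pi\in\Pi_{U_{i-1}}$ and $a$ with $|\delta_\pi(s_i,a)|=g_i$, and let $h=h_{\{s_i\}}$ under $\pi$. Put
$$v_i=v_\pi+\Delta h,\qquad\Delta=\frac{\delta_\pi(s_i,a)}{1-\gamma P_ah(s_i)}.$$
Then $\mathcal T_\pi v_i=v_i$ away from $s_i$, and $\mathcal T_av_i(s_i)=v_i(s_i)$. So $v_i$ is the value function of a policy in $\Pi_{U_i}$. Moreover,
$$G(v_i)(s_i)=\Delta\big(1-\gamma P_{\pi_0}h(s_i)\big).$$
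The last factor is the average over $a'\in\mathcal A$ of the numbers $1-\gamma P_{a'}h(s_i)$, which lie in $[1/H,1]$. It is therefore at least $(1-\gamma P_ah(s_i))/\lambda$. We conclude that
$$|G(v_i)(s_i)|\ge g_i/\lambda,\qquad G(v_j)(s_i)=0\ \ (j<i),\qquad|G(v_j)(s_i)|\le2Hg_i\ \ (j\le n).$$
The third statement holds because, by Proposition 4, $v_j$ is within $Hg_i$ of the value function of a policy in $\Pi_{U_{i-1}}$.

Choose $x_j\in G(\operatorname{aff}\mathcal V)$ with $\|x_j-G(v_j)\|\le2\beta$. These vectors span a space of dimension $d\le D$, and we work in that space. Let $\ell_i(x)=\lambda x(s_i)/g_i$, $\eta=1/(5\sqrt D)$ and $K=3\lambda H$. Since $2\lambda\beta/g_i\le\eta$,
$$|\ell_i(x_i)|\ge4/5,\qquad|\ell_i(x_j)|\le\eta\ \ (j<i),\qquad|\ell_i(x_j)|\le K\ \ (j\le n).\tag{6}$$

*Step 2: growth of a determinant.* Let $\mathcal K$ be the convex hull of $0$ and the matrices $x_jx_j^\top$. Let $\Sigma_*$ maximize the determinant on $\mathcal K$; it is positive definite. With $\omega=1/(2D)$, define
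$$\Sigma_0=(\eta/K)^2\Sigma_*,\qquad\Sigma_i=(1-\omega)\Sigma_{i-1}+\omega x_ix_i^\top.$$
All of these matrices lie in $\mathcal K$.

The matrix $\Sigma_{i-1}$ is a convex combination of $\Sigma_0$ and the $x_jx_j^\top$ with $j<i$. So Eq. 6 gives $\ell_i^\top\Sigma_{i-1}\ell_i\le\eta^2$. By the Cauchy–Schwarz inequality,
$$x_i^\top\Sigma_{i-1}^{-1}x_i\ge\ell_i(x_i)^2/\eta^2\ge16D.$$
The matrix determinant lemma and the bound $(1-\omega)^d\ge1/2$ now give
$$\det\Sigma_i\ge(1-\omega)^d(1+16D\omega)\det\Sigma_{i-1}\ge4\det\Sigma_{i-1}.$$
Hence $4^n(\eta/K)^{2d}\det\Sigma_*\le\det\Sigma_n\le\det\Sigma_*$, and
$$n\le d\log_2(K/\eta)\le D\log_2(15\lambda H\sqrt D).\qquad\square$$
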